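# Recycling the Posterior: How Many Samples Does a Contextual Bandit Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many draws from the posterior are needed to attain the Bayesian regret guarantee of Thompson sampling in contextual bandits with binary losses and adaptively chosen contexts. With $K$ actions and a prior of entropy $H$, Thompson sampling spends $T$ draws to obtain regret $O(\sqrt{KTH})$. We give an algorithm that makes $S$ draws in expectation and has regret $O(\sqrt{KTH}+TH\log K/S)$, for any prior and any mean losses. We also prove that no algorithm improves the second term by more than a constant factor. Thus, order $\sqrt{TH/K}\log K$ draws are sufficient, and in the worst case necessary, to match the guarantee of Thompson sampling. The main idea is to let the adversary learn about a stored sample no faster than the agent would learn about it if it were the true parameter. For logistic bandits in dimension $d$, we obtain regret $\widetilde O(\sqrt{dKT})$ from $\widetilde O(\sqrt{dT/K})$ draws.

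## 1 Introduction

Much of the appeal of Thompson sampling (Thompson, 1933) comes from how little it needs to know. It never inspects the prior, and only asks for one draw from the posterior in each round. Building on the information-theoretic method of Russo and Van Roy (2016), Neu, Olkhovskaya, Papini and Schwartz (2022) showed that this access suffices for contextual bandits even when an adaptive adversary chooses the contexts. They bound the Bayesian regret by $\sqrt{2KTH(\theta^\star)}$, where $H(\theta^\star)$ is the entropy of the unknown parameter. Their proof charges the regret to the *lifted information gain*, which is the information that the losses carry about $\theta^\star$.

As these authors note, posterior sampling can be expensive. Outside conjugate models, each draw may require a long run of a Markov chain. Yet their analysis shows that the posterior moves by at most $H(\theta^\star)$ nats over the whole horizon, so most draws come from nearly the same distribution as the preceding one. This suggests a question that, to our knowledge, has not been asked: *how many of the $T$ draws are necessary?*

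Several lines of work save computation in more structured settings. Ensemble sampling (Lu and Van Roy, 2017) replaces the posterior by a collection of perturbed models. For linear-Gaussian bandits, Qin et al. (2022) show that about $KT/d$ models recover the Bayesian bound of Thompson sampling. Much smaller ensembles give frequentist regret $\widetilde O(d^{3/2}\sqrt T)$ (Janz et al., 2026; Hwang and Oh, 2026). These analyses rely on a least-squares update of every model in every round. Hu et al. (2024) reduce the number of draws in bandits without contexts. With i.i.d. contexts, $\widetilde O(\sqrt{KT/\log N})$ calls to an optimization oracle over $N$ policies suffice (Agarwal et al., 2014), as do $O(\log T)$ calls to a regression oracle (Simchi-Levi and Xu, 2022). For adversarial contexts, the reduction of Foster and Rakhlin (2020) consults its oracle in every round.

Adaptive contexts create a specific obstacle. The actions reveal information about any sample that is reused, and the adversary can then select contexts on which that sample is wrong. This is the problem studied in adaptive data analysis (Dwork et al., 2015), and we borrow from both sides of that literature. Our algorithm follows the principle that stability should be measured relative to the variance of each query (Feldman and Steinke, 2018). Our lower bound adapts interactive fingerprinting (Tardos, 2008; Hardt and Ullman, 2014; Steinke and Ullman, 2015). What is new in the bandit problem is that the adversary has to pay for its queries. Under a suitable decision rule, a context that tells the adversary about the stored samples also tells the agent about $\theta^\star$. The lifted information gain therefore bounds the number of times a sample must be replaced.

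For priors on $N$ points, our main results show that the number of draws required for regret $R$ is
$$\Theta\!\left(\frac{T\log K\log N}{R}\right).$$
This holds up to absolute constants for $N\ge T$, throughout the range from $R$ of order $\sqrt{KT\log N}$ to $R$ of order $T$. The upper bound extends to linear losses and to priors with infinite entropy. It also has a variant that draws at a fixed rate, at the cost of one logarithmic factor in the sampling term. We know of no earlier method that attains the Thompson sampling guarantee with $o(T)$ draws for general priors and adaptive contexts.

Section 2 sets up the problem and Section 3 motivates the algorithm. Section 4 contains the results and Section 5 the main proofs. The remaining proofs are in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_K$ for the distributions on $[K]$, and $\|\delta\|_p^2=\sum_ap_a\delta_a^2$ for $p\in\Delta_K$. The Hellinger metric $h$ is defined by $h^2(P,P')=1-\int\sqrt{dP\,dP'}$. It satisfies $|\sqrt{P(E)}-\sqrt{P'(E)}|\le\sqrt2\,h(P,P')$ for every event $E$. Identifying Bernoulli distributions with their means, we have
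$$(p-q)^2\le 2h^2(p,q)\le \mathrm{KL}(p\|q)\le\frac{(p-q)^2}{q(1-q)}.\tag{1}$$

## 2 Preliminaries

We work in the setting of Neu et al. (2022). A *model* consists of a parameter space $\Theta$, a context space $\mathcal X$, $K\ge2$ actions, and mean losses $\ell(\theta,x,a)\in[0,1]$. A hidden parameter $\theta^\star$ is drawn from a prior $Q_1$. In round $t\in[T]$, an adversary chooses a context $X_t$, the agent chooses an action $A_t$, and both observe $L_t\sim\mathrm{Ber}(\ell(\theta^\star,X_t,A_t))$. The adversary knows the prior and the algorithm. It may randomize and react to past actions and losses, but it sees neither $\theta^\star$ nor the agent's private state.

We abbreviate $\ell_t(\theta,a)=\ell(\theta,X_t,a)$ and write $\ell_t(\theta)\in[0,1]^K$ for the corresponding vector. The Bayesian regret is
$$R_T=\mathbb E\Big[\sum_{t=1}^T\big(\ell_t(\theta^\star,A_t)-\min_a\ell_t(\theta^\star,a)\big)\Big].$$
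Let $Q_t$ be the posterior after $t-1$ rounds, and let $\bar\ell_t=\int\ell_t(\theta)\,dQ_t(\theta)$.

A *sampling agent* knows the model and the horizon, but accesses the prior only through an oracle. In round $t$, before or after seeing $X_t$, it may request any number of independent draws from $Q_t$. It may decide on these requests adaptively and store the replies privately. Thompson sampling is a sampling agent that makes $T$ draws.

The parameter $\theta^\star$ enters the joint law of the interaction only through the losses. Bayes' rule therefore gives a property that we use repeatedly.

> **(P)** At any moment, the conditional law of $\theta^\star$ given everything else generated so far is the current posterior.

Our bounds involve two quantities, both known to the agent. The first is an *information bound*: a number $\mathcal I\ge1$ such that, for every agent and adversary, the total lifted information gain satisfies
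$$\mathbb E\Big[\sum_{t=1}^T\mathrm{KL}\big(\ell_t(\theta^\star,A_t)\,\big\|\,\bar\ell_t(A_t)\big)\Big]\le\mathcal I.\tag{2}$$
The left side is the mutual information between $\theta^\star$ and the history. Hence $\mathcal I=\max\{1,H(\theta^\star)\}$ is valid for every discrete prior.

The second is a *rank* $r\in[K]$ such that, for each context $x$, all the vectors $\ell(\theta,x,\cdot)$ lie in an $r$-dimensional subspace of $\mathbb R^K$. Equivalently, $\ell(\theta,x,a)=\langle\varphi(x,a),w(\theta,x)\rangle$ for some function $w$, where $\varphi(x,1),\dots,\varphi(x,K)$ span $\mathbb R^r$. One can always take $r=K$. For $d$-dimensional linear losses, one can take $r=\min\{d,K\}$.

## 3 Regret, information gain, and information leakage

The simplest way to save draws is to run Thompson sampling while holding each sample for several rounds. Against adaptive contexts, this fails even for a very short holding period.

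**Proposition 1.** *Let $N=2^k$ with $k\ge1$, let $m\ge2k$, and let $T\le mN/2$ be a multiple of $m$. There are a two-action model, a uniform prior on $N$ points, and an adversary against which Thompson sampling that redraws its sample every $m$ rounds has $R_T\ge T/10$.*

The adversary reads the sample off the actions, using contexts in which the two mean losses are almost equal. Such contexts teach the agent almost nothing about $\theta^\star$. The adversary then presents a context on which this particular sample is wrong.

To prevent this, we store a pool of samples and let the action distribution depend smoothly on their predictions. Set $\eta=1/50$, $\beta=(\log K)/r$ and $V_t(p)=\sum_ap_a\varphi(X_t,a)\varphi(X_t,a)^{\mathsf T}$. For $y\in\mathbb R^K$, define
$$\Pi_t(y)=\operatorname*{arg\,min}_{p\in\Delta_K}\Big\{\eta\langle p,y\rangle+\sum_ap_a\log p_a-\beta\log\det V_t(p)\Big\}.$$
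We apply $\Pi_t$ to the *sum* of the predicted loss vectors, so a larger pool leads to greedier play. The log-determinant barrier provides exploration. It is due to Foster et al. (2020) and generalizes inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). The entropy term provides stability, as in the exponential mechanism of McSherry and Talwar (2007).

Under this rule, the influence of a sample $\vartheta$ on the action distribution $\pi_t$, measured in squared Hellinger distance, is at most a constant times $\|\ell_t(\vartheta)-\bar\ell_t\|_{\pi_t}^2$. If $\vartheta$ were the true parameter, the same expression would be a lower bound on the lifted information gain.

It remains to decide when a sample should be replaced. We would like to compare its predictions with those of $\theta^\star$. By (P), a fresh posterior draw serves equally well, and we call such a draw an *auditor*.

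> **Algorithm 1: Audited Posterior Sampling**
>
> **Input:** number of slots $M$, block length $m$, refill limit $B\in\{1,M\}$. All slots start empty.
>
> For each block $k=1,2,\dots$ of $m$ consecutive rounds (the last may be shorter):
>
> 1. Fill the $B$ lowest-numbered empty slots, or all empty slots if there are fewer, with independent posterior draws. Let $\theta^j$ be the content of slot $j$. Let $n_k$ be the largest $n$ such that slots $1,\dots,n$ are occupied.
> 2. In each round $t$ of the block, play $A_t\sim\pi_t=\Pi_t\big(\sum_{j\le n_k}\ell_t(\theta^j)\big)$.
> 3. Draw an auditor $\theta^\circ$ from the posterior at the end of the block. Independently for each occupied slot $j$, evict its sample with probability $\min\{1,e_{k,j}(\theta^\circ)\}$, where
> $$e_{k,j}(\theta)=\sum_{t\in\text{block }k}\big(\ell_t(\theta^j,A_t)-\ell_t(\theta,A_t)\big)^2.$$

Like Thompson sampling, the algorithm uses the observed losses only through the oracle. Each round takes at most $MK$ evaluations of $\ell$ and one convex minimization over $\Delta_K$. The final audit does not affect play and is kept only for the analysis.

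## 4 Main results

We begin with two general upper bounds. Throughout, $C$ denotes an absolute constant, and we make no attempt to optimize constants.

**Theorem 1.** *Consider a model of rank $r$ and a prior with information bound $\mathcal I$. For every $S>0$, there is a sampling agent, depending on the prior only through $\mathcal I$, that against every adversary makes at most $S$ draws in expectation and satisfies*
$$R_T\le C\Big(\sqrt{rT\mathcal I}+\frac{T\mathcal I\log K}{S}\Big).$$
*In particular, $S=\sqrt{T\mathcal I/r}\,\log K$ gives $R_T\le2C\sqrt{rT\mathcal I}$.*

Apart from trivial cases, the agent is Algorithm 1 with $B=M$. Taking $r=K$ or $r=\min\{d,K\}$ recovers, up to a constant, the bounds that Neu et al. (2022) prove for Thompson sampling with unstructured or linear mean losses.

With $B=M$, the draws may come in bursts. Taking $B=1$ gives a deterministic limit on the sampling rate.

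**Theorem 2.** *Under the same assumptions, for every integer $m\ge1$, Algorithm 1 with $B=1$ and a suitable $M$ makes at most two draws per block of $m$ rounds and satisfies*
$$R_T\le C\Big(\sqrt{rT\mathcal I}+m\,\mathcal I\log K\log(eT)\Big).$$

Slowing the sampling rate by a factor of order $m$ thus has only an additive cost, in contrast with Proposition 1.

### 4.1 Bounding the number of replacements

Both theorems rest on the following lemma, which is the main step of the analysis. Let $F_j$ be the number of times that slot $j$ is filled.

**Lemma 1.** *For all inputs of Algorithm 1, every adversary, and every slot $j$, we have $\mathbb E[F_j]\le D:=2+1000\,\mathcal I$.*

The horizon, the number of actions and the size of the pool do not appear in this bound. We also need two properties of the decision rule.

**Lemma 2.** *Fix a round $t$.*

*(a) If $p=\Pi_t(y)$ and $p'=\Pi_t(y+\delta)$ with $\delta\in[-1,1]^K$, then $\|\sqrt p-\sqrt{p'}\|_2^2\le\frac{\eta^2}{2}\|\delta\|_p^2$.*

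*(b) Let $f,f^1,\dots,f^n\in\{\ell_t(\theta):\theta\in\Theta\}$ and $p=\Pi_t(\sum_jf^j)$. For every $G\subseteq[n]$,*
$$\langle p,f\rangle-\min_af_a\le\frac{150\log K}{n}+\frac{\eta}{2\beta}\sum_{j\in G}\|f-f^j\|_p^2+\frac{2(n-|G|)}{n}.$$

### 4.2 A matching lower bound

The sampling term of Theorem 1 is optimal, including its factor $\log K$.

**Theorem 3.** *There are absolute constants $c_0>0$ and $N_0$ with the following property. Let $K\ge2$, $N\ge N_0$, $T\ge\log N$ and $0<S\le N^{2/3}$. There is a model with $K$ actions such that, if a sampling agent makes at most $S$ draws in expectation for every uniform prior on $N$ points and every adversary, then for some such prior and adversary*
$$R_T\ge c_0\,T\min\Big\{1,\frac{\log K\log N}{S}\Big\}.$$

The agent may use unlimited computation and evaluate $\ell$ anywhere. The factor $\log K$ has a counterpart in lower bounds for private selection (Steinke and Ullman, 2017).

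### 4.3 Concrete bounds on the number of draws

For finitely supported priors, the two sides combine into a tight answer.

**Corollary 1.** *There are absolute constants $C_1,c_1>0$ such that the following holds whenever $N\ge\max\{T,N_0\}$ and $C_1\sqrt{KT\log N}\le R\le c_1T$. The expected number of draws needed to guarantee $R_T\le R$, in the worst case over $K$-action models, priors on $N$ points and adversaries, is $\Theta(T\log K\log N/R)$.*

At the lower end of this range, the answer is $\Theta(\sqrt{T\log N/K}\,\log K)$.

For priors with infinite entropy, suppose that the log-likelihood is $\Gamma$-Lipschitz in $\theta$. The covering argument of Neu et al. (2022, proof of Theorem 2) bounds the left side of (2) by $\log\mathcal N_\varepsilon+2\varepsilon\Gamma T$, where $\mathcal N_\varepsilon$ is the $\varepsilon$-covering number of the support of the prior. That argument does not depend on the algorithm. Taking $\varepsilon=1/(\Gamma T)$ and applying Theorem 1 gives the following.

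**Corollary 2.** *Let $\ell(\theta,x,a)=1/(1+e^{-f_\theta(x,a)})$, where $f_\theta(x,a)$ is $\Gamma$-Lipschitz in $\theta$, and let the prior be supported on a Euclidean ball of radius $W$ in $\mathbb R^d$. Put $\mathcal I=d\log(2W\Gamma T+1)+2$. Then $\sqrt{T\mathcal I/K}\,\log K=\widetilde O(\sqrt{dT/K})$ draws in expectation suffice for regret $O(\sqrt{KT\mathcal I})=\widetilde O(\sqrt{dKT})$.*

As with Thompson sampling, the smallest slope of the link function plays no role.

## 5 Analysis

### 5.1 The proofs of Theorems 1 and 2

We first bound the regret by the number of evictions. Consider block $k$, of length $m_k\le m$. In round $t$ of the block, apply Lemma 2(b) with $f=\ell_t(\theta^\star)$. Take $G=G_t$ to be the set of slots $j\le n_k$ for which the part of $e_{k,j}(\theta^\star)$ accumulated before round $t$ is less than one.

Given $\theta^\star$ and everything preceding $A_t$, the action has law $\pi_t$ and the set $G_t$ is fixed. In expectation, we may therefore replace averages under $\pi_t$ by values at $A_t$. Each term of $e_{k,j}$ is at most one, so
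$$\sum_{t\in\text{block }k}\mathbb 1\{j\in G_t\}\big(\ell_t(\theta^j,A_t)-\ell_t(\theta^\star,A_t)\big)^2\le2\min\{1,e_{k,j}(\theta^\star)\}.$$
Also, $\mathbb 1\{j\notin G_t\}\le\min\{1,e_{k,j}(\theta^\star)\}$ for $j\le n_k$. The expected regret of the block is thus at most
$$\mathbb E\bigg[\frac{150\,m_k\log K}{n_k}+\Big(\frac\eta\beta+\frac{2m}{n_k}\Big)\sum_{j\le n_k}\min\{1,e_{k,j}(\theta^\star)\}\bigg].$$
By (P) at the end of the block, we may replace $\theta^\star$ by the auditor. The minimum then becomes the eviction probability. Let $E_{k,j}$ indicate an eviction from slot $j$ after block $k$. Since $\sum_kE_{k,j}\le F_j$, Lemma 1 gives
$$R_T\le\frac{rMD}{50\log K}+150\log K\;\mathbb E\Big[\sum_k\frac{m_k}{n_k}\Big]+2m\,\mathbb E\Big[\sum_k\sum_{j\le n_k}\frac{E_{k,j}}{n_k}\Big].\tag{3}$$

Put $M_0=\sqrt{T/(rD)}\,\log K$, and note that $D\le1002\,\mathcal I$. If $M_0<1$ or $D>T$, then $T\le2\sqrt{rTD}$, so any agent meets both regret bounds. We assume otherwise.

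**Theorem 1.** If $S<2D$, the claim again follows from $R_T\le T$, without any draws. Otherwise take $B=M=\lfloor\min\{M_0,S/(2D)\}\rfloor$ and $m=\lceil4T/S\rceil$. The expected number of draws is at most
$$\lceil T/m\rceil+MD\le S/4+1+S/2\le S.$$
Here $n_k=M$ for all $k$, so (3) becomes
$$R_T\le\frac{rMD}{50\log K}+\frac{150\,T\log K}{M}+2mD.$$
The claim follows from $M\le M_0$, $1/M\le2/M_0+4D/S$, and $mD\le4TD/S+\sqrt{rTD}$.

**Theorem 2.** Take $B=1$ and $M=\lfloor\min\{M_0,T\}\rfloor$. If no slot is filled at the start of block $k$, then $n_k=M$. If slot $j$ is filled, it was the lowest empty slot, so $n_k\ge j$. Hence
$$\sum_k\frac{m_k}{n_k}\le\frac TM+m\sum_{j=1}^M\frac{F_j}{j}\qquad\text{and}\qquad\sum_k\sum_{j\le n_k}\frac{E_{k,j}}{n_k}\le\sum_{j=1}^M\frac{F_j}{j}.$$
By Lemma 1, $\mathbb E[\sum_jF_j/j]\le D\log(eT)$. Substituting into (3) and using $1/M\le2/M_0+1/T$ completes the proof. ∎

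### 5.2 The proof of Lemma 1

Define
$$u_t(\theta)=\sum_a\pi_t(a)\,h^2\big(\ell_t(\theta,a),\bar\ell_t(a)\big)\in[0,1],\qquad v_t=\int u_t(\theta)\,dQ_t(\theta).$$
By (P), (1) and (2), we have $\mathbb E[\sum_tv_t]\le\mathcal I/2$.

Set $c=1/1000$ and $\varepsilon=1/40$. Call a sample that enters slot $j$ just before round $s$ *short-lived* if it is evicted after a round $t$ with $v_s+\dots+v_t\le c$. We will show that each sample is short-lived with probability at most $1/2$, conditionally on everything other than $\theta^\star$ that was generated before its draw.

This suffices. The occupants of a slot have disjoint lifetimes, so at most $\sum_tv_t/c$ of them are evicted without being short-lived. At most one is never evicted. Therefore
$$\mathbb E[F_j]\le\tfrac12\mathbb E[F_j]+\frac{\mathcal I}{2c}+1,$$
and the lemma follows because $F_j\le T$ is finite.

Fix such a past, and let $\vartheta\sim Q_s$ be the new sample. We compare two laws for the rest of the interaction. Both are defined on paths that record $\vartheta$ and all other variables except $\theta^\star$.

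- Under $\mathbb P$, the algorithm runs as usual, except that $\vartheta$ is never evicted. This agrees with the real process up to the eviction. By (P), $L_t$ has conditional law $\mathrm{Ber}(\bar\ell_t(A_t))$.
- Under $\mathbb P'$, we make two further changes. The action is drawn from the distribution $\pi'_t$ obtained by replacing $\ell_t(\vartheta)$ with $\bar\ell_t$ in Step 2, where $\pi'_t=\pi_t$ if $j>n_k$. The loss is drawn from $\mathrm{Ber}(\ell_t(\vartheta,A_t))$.

The evictions from other slots depend only on their own contents, the auditor, the contexts and the realized actions. Thus, under $\mathbb P'$, the sample $\vartheta$ enters the process only through the losses. It plays the role of the true parameter, and its conditional law given the rest of the past is $Q_t$.

Write $u_t=u_t(\vartheta)$. Let $u'_t$ and $v'_t$ be the analogues of $u_t$ and $v_t$ with $\pi'_t$ in place of $\pi_t$. All four are functions of the path preceding $A_t$, and $v'_t$ does not involve $\vartheta$. By Lemma 2(a) and (1),
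$$\big\|\sqrt{\pi_t}-\sqrt{\pi'_t}\big\|_2\le\eta\sqrt{u_t}.\tag{4}$$

Let $\tau$ be the first round $t\ge s$ in which $u_s+\dots+u_t>\varepsilon$ or $v_s+\dots+v_t>c$, with $\tau=T+1$ if there is none. Define
$$E=\{\tau\le T,\ v_s+\dots+v_\tau\le c\}.$$
If $\vartheta$ is short-lived, then either it is evicted after a block that ends before round $\tau$, or $E$ occurs.

**Evictions before $\tau$.** The first alternative has probability at most the $\mathbb P$-expectation of $\sum_ke_{k,j}(\theta^\circ)$, summed over the blocks from round $s$ on that end before $\tau$. The law $\mathbb P$ arises from a sampling agent, so we may reintroduce $\theta^\star$. By (P), we can then replace each auditor with $\theta^\star$. The event $\{t<\tau\}$ is determined before $A_t$, so the bias–variance decomposition and (1) bound the probability by
$$\mathbb E\Big[\sum_{s\le t<\tau}\big(\ell_t(\vartheta,A_t)-\ell_t(\theta^\star,A_t)\big)^2\Big]\le\mathbb E\Big[\sum_{s\le t<\tau}(2u_t+2v_t)\Big]\le2\varepsilon+2c.$$

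**The event $E$ under $\mathbb P'$.** For $w\in[0,1]^K$, the triangle inequality and (4) give
$$\big|\sqrt{\langle\pi_t,w\rangle}-\sqrt{\langle\pi'_t,w\rangle}\big|\le\eta\sqrt{u_t}.$$
Hence $u'_t\ge(1-\eta)^2u_t$ and $v'_t\le2v_t+2\eta^2u_t$. On $E$, we have $\varepsilon<\sum_{t=s}^\tau u_t\le1+\varepsilon$, and so
$$\sum_{t=s}^\tau u'_t>0.96\,\varepsilon,\qquad\sum_{t=s}^\tau v'_t\le2c+2\eta^2(1+\varepsilon)\le3c.$$
Thus $E$ implies $U>0.96\,\varepsilon$, where $U=\sum_{t\ge s}u'_t\,\mathbb 1\{v'_s+\dots+v'_t\le3c\}$. Under $\mathbb P'$, the conditional mean of $u'_t$ given the past without $\vartheta$ is $v'_t$. Therefore $\mathbb E'[U]\le3c$, and Markov's inequality gives $\mathbb P'(E)\le1/8$.

**The event $E$ under $\mathbb P$.** The two processes differ only in the conditional laws of the pairs $(A_t,L_t)$. Compare both with the law that draws $A_t$ from $\pi_t$ and $L_t$ from $\mathrm{Ber}(\ell_t(\vartheta,A_t))$. By the triangle inequality and (4), their squared Hellinger distance is at most $(1+\eta)^2u_t\le1.05\,u_t$. Stop both processes just before $A_\tau$. These squared distances then sum to at most $b=1.05\,\varepsilon$ along every path.

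Such a pathwise bound implies that the stopped laws have squared Hellinger distance at most $b$. Indeed, if the first step has squared distance $h_1^2$, induction on the number of steps bounds the affinity $1-h^2$ from below by $(1-h_1^2)(1-b+h_1^2)\ge1-b$. The stopped path determines $E$, so
$$\mathbb P(E)\le2\,\mathbb P'(E)+4b\le\tfrac14+4.2\,\varepsilon.$$

In total, $\vartheta$ is short-lived with probability at most $\frac14+6.2\,\varepsilon+2c<\frac12$. ∎

### 5.3 The proof of Theorem 3

**Reduction to a table game.** In the *table game*, a hidden index $i^\star$ is uniform on $[N]$. In round $t$, the adversary writes a table $\mu_t\in[0,1]^{N\times K}$, and the loss has mean $\mu_t(i^\star,A_t)$. The oracle returns indices from the posterior $Q_t$ given the past tables, actions and losses. The agent sees a row of the past and current tables only once it has drawn the index of that row.

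We embed this game in a fixed model using one-time pads, following Hardt and Ullman (2014). Let $\Theta=[N]\times[0,2)^{T\times K}$ and $\mathcal X=[T]\times[0,2)^{N\times K}$, with
$$\ell\big((i,\kappa),(t,z),a\big)=\min\{1,\ (z_{i,a}+\kappa_{t,a})\bmod2\}.$$
Draw independent uniform keys $\kappa^1,\dots,\kappa^N$, and let the prior be uniform on the $N$ points $(i,\kappa^i)$. The adversary presents its table as the context $(t,z)$ with $z_{i,a}=(\mu_t(i,a)-\kappa^i_{t,a})\bmod2$. The posterior of the index is then the same as in the table game.

Any sampling agent for this model can be simulated in the table game. For an index that has not been drawn, the simulator supplies independent uniform rows of $z$. When index $i$ is first drawn, it sets the key entries for the contexts already shown to $(\mu-z)\bmod2$, and draws the remaining entries uniformly. From then on, it encrypts row $i$ with this key. This reproduces the joint law of the interaction, averaged over the keys. It therefore suffices to prove the bound in the table game, since some choice of keys gives at least the average regret.

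**The adversary.** Choose $N_0$ large enough that $J=\lfloor10^{-5}\log N\rfloor\ge1$, and let $n=\lfloor T/J\rfloor-1$. Then $nJ\ge T/2$. Set
$$\gamma=\min\Big\{\frac{J}{64(2S+J)},\frac1{\log K}\Big\},\qquad\sigma=\frac1{\gamma\sqrt n},\qquad\zeta=\frac1{4\sqrt n},\qquad\Lambda=\frac{\log K}4,$$
and let $\psi(y)=\min\{\max\{y,0\},\Lambda\}$. There are $J$ phases, each consisting of $n$ *probing* rounds followed by one *purging* round. Any leftover rounds use the constant table $1/2$. Initially all indices are *live*. At the start of each phase, every live index receives the weight $\lambda_i=1$.

- In a probing round, the adversary draws independent variables $Z_a$ and $\xi_{i,a}$ with density $e^{-|z|}/2$. For live $i$, it sets
$$Y_{i,a}=Z_a+\frac{\sigma}{\lambda_i}\,\xi_{i,a},\qquad\mu_t(i,a)=\tfrac12-\gamma\,\psi(Y_{i,a})\in[\tfrac14,\tfrac12].$$
All other rows equal $1/2$. After seeing the action, it updates
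$$\lambda_i\leftarrow\min\{1,\ \lambda_i(1-\zeta\operatorname{sign}\xi_{i,A_t})\}.$$
- In a purging round, the adversary draws independent fair bits $b_i$ and sets $\mu_t(i,a)=b_i$ for all $a$. Indices with $b_i\ne L_t$ cease to be live.

This strategy does not use $i^\star$, which always stays live. Its effect is to add noise to the rows on which the agent relies.

In a probing round, condition on the past, on $i^\star$, on the agent's internal randomness, and on the list of replies that the oracle would give during the round. These are independent of the current $Z$ and $\xi$, and they make $A_t$ a function of $Y$. Moreover, the event that $A_t=a$ and $i$ is still undrawn is determined by the rows other than $i$. This gives:

> **(F)** On the event that $i$ is undrawn when $A_t$ is chosen, the variables $\xi_{i,1},\dots,\xi_{i,K}$ keep their original joint law given the past, $i^\star$, $Z$ and $A_t$.

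**Step 1: the actions are weakly correlated with $Z$.** Given $Y$, the variable $Z_a$ has density proportional to
$$\exp\Big(-|z|-\sum_{i\text{ live}}\frac{\lambda_i}{\sigma}|Y_{i,a}-z|\Big).$$
The logarithmic derivative of this density has mean zero. Identities of this type underlie the score attack of Cai et al. (2023). Multiplying by $\mathbb 1\{A_t=a\}$ and summing over $a$ gives
$$\mathbb E[\operatorname{sign}Z_{A_t}]=\frac1\sigma\,\mathbb E\Big[\sum_{i\text{ live}}\lambda_i\operatorname{sign}\xi_{i,A_t}\Big].$$
By (F), undrawn indices contribute zero. For a drawn index, the update rule gives $\zeta\lambda_i\operatorname{sign}\xi_{i,A_t}\le\lambda_i-\lambda_i^{\mathrm{new}}$. Within a phase, these differences telescope to at most one.

Let $N_j$ count the indices other than $i^\star$ that are live and drawn at the last probing action of phase $j$. Each survives the next purge with probability $1/2$. Thus $\mathbb E[N_{j+1}]$ is at most $\mathbb E[N_j]/2$ plus the expected number of intervening draws, and so $\sum_j\mathbb E[N_j]\le2S$. The index $i^\star$ adds at most one per phase. Summing over the probing rounds,
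$$\sum_t\mathbb E[\operatorname{sign}Z_{A_t}]\le\frac{2S+J}{\sigma\zeta}=4\gamma n(2S+J)\le\frac{nJ}{16}.$$
Equivalently,
$$\sum_t\mathbb P(Z_{A_t}<0)\ge\tfrac{15}{32}\,nJ.\tag{5}$$

**Step 2: the true index is rarely drawn.** Let $\mathcal U_t$ be the event that $i^\star$ is undrawn when $A_t$ is chosen. Write $\omega_t=1/\lambda_{i^\star}$ in probing round $t$. Let $\Phi(\omega)=1+(\omega-1)^2$, so that $\omega^2\le2\Phi(\omega)$.

For a fair sign $\chi$ and $\zeta\le1/4$, we have $\mathbb E[(1-\zeta\chi)^{-1}]\ge1$ and $\mathbb E[(1-\zeta\chi)^{-2}]\le1+5\zeta^2$. Hence
$$\mathbb E\big[\Phi\big(\max\{1,\omega/(1-\zeta\chi)\}\big)\big]\le\Phi(\omega)+5\zeta^2\omega^2\le(1+10\zeta^2)\,\Phi(\omega).$$
The events $\mathcal U_t$ are decreasing, so (F) and induction within each phase give
$$\mathbb E[\omega_t^2\,\mathbb 1_{\mathcal U_t}]\le2(1+10\zeta^2)^n\le4.$$

Let $p_t$ be the Bernoulli mass function with mean $\mu_t(i^\star,A_t)$, and let $\bar p_t$ be the posterior predictive mass function of $L_t$. Let $q_t$ be Bernoulli with mean $\frac12-\gamma\psi(Z_{A_t})$ in probing rounds and mean $\frac12$ otherwise. In a probing round, (1), (F) and $\mathbb E[\xi^2]=2$ give
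$$\mathbb E\big[\mathbb 1_{\mathcal U_t}\mathrm{KL}(p_t\|q_t)\big]\le\tfrac{16}3\,\gamma^2\sigma^2\cdot4\cdot2\le\frac{43}{n}.$$
A purging round contributes at most $\log2$. The total over all rounds is therefore at most $44J$.

Define $G_t=\sum_{s\le t}\mathbb 1_{\mathcal U_s}\log(p_s(L_s)/q_s(L_s))$. The process $e^{-G_t}$ is a supermartingale. For any stopping time $\nu\le T$, it follows that
$$\mathbb E[\max\{G_\nu,0\}]\le\mathbb E[G_\nu]+\mathbb E[e^{-G_\nu}]\le44J+1.$$
So $G_t$ ever reaches $\frac18\log N$ with probability at most $8(44J+1)/\log N$. In the filtration that omits $i^\star$, the product $\prod_{s\le t}q_s(L_s)/\bar p_s(L_s)$ is a nonnegative supermartingale. By Ville's inequality, it ever reaches $N^{1/8}$ with probability at most $N^{-1/8}$.

Outside these two events, and as long as $i^\star$ has not been drawn, Bayes' rule gives
$$Q_t(i^\star)=\frac1N\,e^{G_{t-1}}\prod_{s<t}\frac{q_s(L_s)}{\bar p_s(L_s)}\le N^{-3/4}.$$
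The expected number of draws that return $i^\star$ while $Q_t(i^\star)\le N^{-3/4}$ is at most $SN^{-3/4}\le N^{-1/12}$. For large enough $N_0$, we conclude that
$$\mathbb P(\mathcal U_T^{\,c})\le\frac{8(44J+1)}{\log N}+N^{-1/8}+N^{-1/12}\le\frac1{32}.\tag{6}$$

**Step 3: the regret.** In a probing round, let $a^+$ maximize $Z_a$. Then
$$\mathbb P(Z_{a^+}<\Lambda)=(1-K^{-1/4}/2)^K\le\tfrac38.$$
This is a direct computation for $K=2$, and follows from the upper bound $\exp(-K^{3/4}/2)$ for $K\ge3$.

Together with (5) and (6), this shows that the event $\mathcal U_t\cap\{Z_{A_t}<0\}\cap\{Z_{a^+}\ge\Lambda\}$ occurs in at least $nJ/16$ probing rounds in expectation. On this event $A_t\ne a^+$, so by (F) we have $\xi_{i^\star,A_t}\le0\le\xi_{i^\star,a^+}$ with conditional probability $1/4$. In that case, the regret of the round is $\gamma\Lambda$. Every round has nonnegative regret, so
$$R_T\ge\frac{nJ}{16}\cdot\frac{\gamma\Lambda}{4}\ge\frac{T}{512}\min\Big\{1,\frac{J\log K}{64(2S+J)}\Big\}.$$
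Since $J$ is of order $\log N$, the theorem follows by considering the cases $S\le J$ and $S>J$. ∎

## 6 Conclusion

We have determined, up to constant factors, how many posterior draws a contextual bandit algorithm needs in the worst case for a given regret at or above the Thompson sampling guarantee. The lifted information gain turns out to bound both the regret and the rate at which stored samples wear out.

Several questions remain. Our lower bound uses a specially constructed model, and we do not know whether logistic or low-rank models allow substantially fewer draws. We also do not know whether the factor $\log(eT)$ in Theorem 2 is necessary. Unlike Thompson sampling, our algorithm is tuned with $\mathcal I$, although the observed number of evictions might serve as a substitute. Finally, we have assumed exact draws. It would be useful to know how a fixed computational budget should be divided between the number of draws and their accuracy.

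## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.
- T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
- V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. *COLT*, 2018.
- D. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
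- B. Hu, Z. Huang, T. Zhang, M. Lécuyer, and N. Hegde. Efficient and adaptive posterior sampling algorithms for bandits. arXiv:2405.01010, 2024.
- T. Hwang and M. Oh. Linear ensemble sampling with smaller ensembles. arXiv:2609.13954, 2026.
- D. Janz, A. Akhavan, and Cs. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.
- X. Lu and B. Van Roy. Ensemble sampling. *NeurIPS*, 2017.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- G. Neu, J. Olkhovskaya, M. Papini, and L. Schwartz. Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits. *NeurIPS*, 2022.
- C. Qin, Z. Wen, X. Lu, and B. Van Roy. An analysis of ensemble sampling. *NeurIPS*, 2022.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.
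- T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
- T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.
- G. Tardos. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 2008.
- W. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

## A Omitted proofs

### A.1 The proof of Lemma 2

Write $\varphi_a=\varphi(X_t,a)$ and $g_a(p)=\varphi_a^{\mathsf T}V_t(p)^{-1}\varphi_a$. The vector $g(p)$ is the gradient of the concave function $\log\det V_t(p)$, and $\langle p,g(p)\rangle=r$. The entropy term makes the minimizer $p=\Pi_t(y)$ unique and strictly positive. Hence
$$\eta y_a+\log p_a-\beta g_a(p)\quad\text{does not depend on }a.\tag{7}$$

**(a)** Subtract the conditions (7) for $p$ and $p'$, and take the inner product with $p-p'$. Concavity gives $\langle g(p)-g(p'),p-p'\rangle\le0$, so
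$$\langle\log p-\log p',\,p-p'\rangle\le\eta\langle\delta,\,p-p'\rangle.$$
Let $z=\sqrt p-\sqrt{p'}$. The left side is at least $4\|z\|_2^2$, because $(x-x')\log(x/x')\ge4(\sqrt x-\sqrt{x'})^2$ for $x,x'>0$. Since $p_a-p'_a=2\sqrt{p_a}\,z_a-z_a^2$, the right side is at most $2\eta\|\delta\|_p\|z\|_2+\eta\|z\|_2^2$. Therefore $\|z\|_2\le\frac{2\eta}{4-\eta}\|\delta\|_p$, which implies the claim.

**(b)** Let $b$ minimize $f_b$, let $y=\sum_jf^j$, and write $g_b=g_b(p)$. Averaging (7) under $p$ and subtracting its value at $b$ gives
$$\eta\big(\langle p,y\rangle-y_b\big)=-\sum_ap_a\log p_a+\log p_b+\beta r-\beta g_b\le2\log K-\beta g_b.$$
Let $\delta^j=f-f^j$. Its coordinates have the form $\langle\varphi_a,w\rangle$, so the Cauchy–Schwarz inequality gives $|\delta^j_b|\le\sqrt{g_b}\,\|\delta^j\|_p$. Consequently,
$$\langle p,\delta^j\rangle-\delta^j_b\le(1+\sqrt{g_b})\,\|\delta^j\|_p\le\frac{\beta(1+g_b)}{\eta n}+\frac{\eta n}{2\beta}\|\delta^j\|_p^2.$$
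We use this bound for $j\in G$, and the trivial bound $2$ for $j\notin G$. Since $nf=y+\sum_j\delta^j$,
$$n\big(\langle p,f\rangle-f_b\big)\le\frac{2\log K+\beta}{\eta}+\frac{\eta n}{2\beta}\sum_{j\in G}\|\delta^j\|_p^2+2(n-|G|).$$
Dividing by $n$ and using $\beta\le\log K$ completes the proof. ∎

### A.2 The proof of Proposition 1

Let $\Theta=\{0,1\}^k$ with the uniform prior, and let action 1 always have mean loss $1/2$. In context $i\in[k]$, action 2 has mean loss $\frac12+\varepsilon(2\theta_i-1)$ for a small $\varepsilon>0$. In context $z\in\Theta$, action 2 has mean loss $\mathbb 1\{\theta\ne z\}$.

In each block, the adversary first presents the contexts $1,\dots,k$. The actions reveal the held sample $z$. The adversary then presents the context $z$ for the remaining $m-k\ge m/2$ rounds. Each of these rounds has regret $1/2$ unless $z=\theta^\star$.

As $\varepsilon\to0$, the law of the successive samples converges to that of drawing uniformly without replacement until $\theta^\star$ is found, and then repeating it. In this limit, the sample in block $j\le N/2$ equals $\theta^\star$ with probability $j/N\le1/2$. Thus $\liminf_{\varepsilon\to0}R_T\ge T/8$, and any sufficiently small $\varepsilon$ proves the claim. ∎

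### A.3 The proof of Corollary 1

We may assume $c_0\le1$. Take $C_1\ge\max\{1,2C\}$ and $c_1<c_0$. The upper bound is Theorem 1 with $r=K$, $\mathcal I=\log N$ and $S=2CT\log K\log N/R$.

For the lower bound, let $S=c_0T\log K\log N/(2R)$. The assumptions on $R$ imply $T\ge\log N$. They also imply $S\le\sqrt{T\log N}\le N^{2/3}$, provided $N_0$ is large enough. By Theorem 3, every agent with this budget has worst-case regret at least $\min\{c_0T,2R\}>R$. ∎
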